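# An Oracle-Tight Empirical Bernstein Bound in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive an *empirical Bernstein bound* (EBB) for the mean of bounded random vectors in any Hilbert space. For $n$ samples with diameter $D$ and error probability $\delta\le 1/2$, its radius is a Gaussian quantile computed from the sample covariance, plus an absolute constant times $D\log(4/\delta)/n$. The bound is valid at every sample size. For every distribution, its radius is within $O(D\log(4/\delta)/n)$ of the exact radius available to an oracle who knows that distribution, and this order cannot be improved. No constant depends on the dimension or on the eigenvalues of the covariance. The main step is a dimension-free Gaussian approximation for the quantiles of the norm of a sum.

**Keywords:** Concentration inequality · Empirical Bernstein bound · Gaussian approximation · Hilbert space · Bootstrap

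## 1 Introduction

A confidence bound for a mean is wider than it would be if the distribution of the data were known. Part of the excess comes from estimating the variance, and part from the concentration inequality itself. Burgess, Chapman and Scott [5] asked how far EBBs can be tightened. They measured their progress against Bennett's inequality with known variance, and closed about half of that gap for scalar data.

We take up this question with a stricter benchmark, the true quantile of the estimation error, and with data of any dimension. Let $r_\delta(A)$ be the $(1-\delta)$-quantile of the norm of a centred Gaussian vector with covariance $A$. We prove that

$$\hat R=\frac{r_\delta(\hat\Sigma)}{\sqrt n}+\frac{KD\log(4/\delta)}{n} \tag{1}$$

is a valid confidence radius, where $\hat\Sigma$ is the sample covariance and $K$ is an absolute constant. We also prove that $\hat R$ differs from the true quantile only by the order of its second term. Thus the whole cost of not knowing the distribution has order $D\log(4/\delta)/n$, in one dimension or in infinitely many. We do not evaluate $K$.

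Sections 2 and 3 give background and preliminary lemmas. Section 4 derives the bound, Section 5 compares it with existing bounds, and Section 6 applies it to the bootstrap and to kernel methods. Section 7 concludes.

## 2 Related Work

The classical scalar EBBs [2, 19, 5] join a bound for the mean to a bound for the variance. They inherit a Chernoff factor $\sqrt{2\log(1/\delta)}$, which exceeds the normal quantile. Valid scalar intervals that attain the normal quantile asymptotically are given in [23, 3, 18]. Gaffke's interval, recently proved valid [26], does so too [20].

For vectors, Pinelis [21] proved dimension-free Bernstein inequalities, and empirical versions appear in [27, 17]. Resampling bounds [1, 16] use more of the covariance. To our knowledge, no earlier dimension-free bound attains the true quantile up to $O(1/n)$ for all bounded distributions.

For scalar sums, quantile approximations like Theorem 8 go back to [14]. Classical Berry–Esseen bounds for balls in Hilbert space have constants that depend on the leading eigenvalues of the covariance; see [22]. High-dimensional bounds such as [24, 9] pay in the dimension or in the rate in $n$.

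Our proof uses Lindeberg's replacement method and Stein's leave-one-out identity. It also borrows three ideas: smoothing an indicator by repeated integration by parts, as in Malliavin calculus [4]; the randomised concentration inequalities of Chen and Shao [7]; and comparing Gaussian balls through their eigenvalues [11].

## 3 Preliminaries

Let $X,X_1,\dots,X_n$ be i.i.d. in a separable real Hilbert space with norm $|\cdot|$, taking values in a set of diameter at most $D$. The location of this set need not be known. Let $\mu$ and $\Sigma$ be the mean and covariance, and let $\sigma^2=\operatorname{tr}\Sigma$. Put

$$\hat\mu=\frac1n\sum_iX_i,\qquad \hat\Sigma=\frac1n\sum_i(X_i-\hat\mu)\otimes(X_i-\hat\mu).$$

Fix $0<\delta\le1/2$ and let $L=\log(4/\delta)>2$. The *oracle radius* $R^*$ is the least $x$ with $\mathbb P(|\hat\mu-\mu|>x)\le\delta$.

We write $\|\cdot\|_p$ for $L^p$ norms. The symbols $c,C,\lesssim,\asymp$ refer to positive absolute constants, which may also depend on a fixed exponent $k$ where one appears.

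The case $\sigma=0$ is trivial, so in the lemmas and proofs we rescale to $\sigma=1$. Define

$$Y_i=\frac{X_i-\mu}{\sqrt n},\quad S=\sum_iY_i,\quad b=\frac D{\sqrt n},\quad \lambda=\|\Sigma\|_{\rm op},\quad\kappa=\|\Sigma\|_{\rm HS}.$$

Then $|Y_i|\le b$ and $\kappa^2\le\lambda\le\kappa\le1$. Write $r=r_\delta(\Sigma)$, $\hat r=r_\delta(\hat\Sigma)$, $q=r^2$ and $\hat q=\hat r^2$. The natural scales are

$$\rho=1+\sqrt{\lambda L},\qquad s=\kappa+\lambda\sqrt L,\qquad\theta=\frac{\sqrt L}s,\qquad\beta=\theta b\rho .$$

They satisfy $\theta\lambda\le1$, $L/\theta\le\rho^2$ and $s\ge\kappa\rho$. Finally, let $G\sim N(0,\Sigma)$ and set

$$v(x)=\theta(|x|^2-q),\qquad T(t)=\mathbb P(v(G)>t),\qquad\operatorname{sig}(t)=\frac1{1+e^{-t}}.$$

Thus $T(0)=\delta$. We need three lemmas, proved in Appendix A.1. The first shows that $1/\theta$ is the scale on which the Gaussian tail changes near $q$.

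**Lemma 1 (Gaussian Tail).** *There are absolute constants $c_0\in(0,1]$ and $N_0\ge1$ such that:*

1. *$r\asymp\rho$, $|q-1|\lesssim L/\theta$ and $\theta q\ge c_0L$.*
2. *$-(\log T)'\ge c$ almost everywhere on $[-c_0L,\infty)$.*
3. *$\mathbb E\operatorname{sig}(N_0(v(G)-t))$ is $\lesssim\delta e^{-ct}$ for $t\ge0$, and $\lesssim T(t)$ for $t\le0$.*
4. *$\mathbb E\exp\big(Nv(G)-2N^2\theta^2\langle G,\Sigma G\rangle\big)\le7e^{-c_0NL}$ for all $N>0$.*

For $x\ge0$, $|x-r|$ is at most both $|x^2-q|/r$ and $|x^2-q|^{1/2}$. Part 1 therefore gives

$$|x-r|\lesssim bL+\frac{|x^2-q|}{\rho+bL}. \tag{2}$$

The second lemma controls the quantile through a norm in which the covariance can be estimated at a dimension-free rate.

**Lemma 2 (Quantile Perturbation).** *Put $[A]=|\operatorname{tr}A|+\sqrt L\|A\|_{\rm HS}+L\|A\|_{\rm op}$. For any trace-class covariances $A,A'$,*

$$|r_\delta(A)^2-r_\delta(A')^2|\lesssim[A-A'].$$

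**Lemma 3 (Moment Bounds).** *Let $V=[\sum_iY_i\otimes Y_i-\Sigma]$. Then $|\hat q-q|\lesssim V+bL|S|$, and*

$$\|V\|_{2L}+\|\hat q-q\|_{2L}\lesssim bL(\rho+bL),\qquad\big\||S|^2-q\big\|_L\lesssim L/\theta+bL(\rho+bL).$$

## 4 Derivation and numerical implementation

We first compare $S$ with $G$ on smooth functions, and then pass to indicators of balls without losing accuracy. This gives a Gaussian approximation to the oracle radius (Theorem 8), from which we obtain the EBB (Theorem 9).

### 4.1 Derivation

Let $M=\theta\Sigma$, which is a contraction. Our test functions depend only on the five quadratic forms

$$u_j(x)=\theta\langle x,M^jx\rangle,\qquad j=0,\dots,4.$$

We write $\varphi(x)$ for $\varphi(u(x))$, and take partial derivatives in $u$. Note that $v=u_0-\theta q$, and that $0\le u_j\le u_1$ for $j\ge1$.

For $m=n,2n,4n,\dots$, let $S_m$ be a sum of $m$ independent copies of $(X-\mu)/\sqrt m$, with $S_n=S$. Pass from $S_m$ to $S_{2m}$ in $m$ steps, each replacing one summand by the sum of two copies divided by $\sqrt2$. We call the resulting sequence of sums *the chain*. By the central limit theorem in Hilbert space, $S_m\to G$ in law.

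The next four lemmas are proved in Appendices A.2 and A.3.

**Lemma 4 (Multiplicative Replacement).** *Let $N,R\ge1$ and $NR\beta\le1$. Let $\varphi:[0,\infty)^5\to(0,1]$ be smooth, with $|\partial^\alpha\varphi|\lesssim N^{|\alpha|}\varphi$ for $|\alpha|\le3$. For every $Z$ in the chain,*

$$\left|\log\frac{\mathbb E\varphi(Z)+e^{-RL}}{\mathbb E\varphi(G)+e^{-RL}}\right|\lesssim N^3R^3\beta L.$$

Integration by parts will require division by $u_1$. It turns out that $u_1$ is rarely small on the tail event, which is why no eigenvalue assumption is needed. Define

$$w(x)=1+\frac{|x|}\rho+\sqrt{\frac{u_1(x)}L},\qquad\nu=\frac L{u_1+\beta},\qquad W=w+\nu,\qquad\eta=\frac{c_0}5.$$

Lemmas 5–7 assume $\beta L\le c_1$, for a sufficiently small absolute constant $c_1$.

**Lemma 5 (Non-degeneracy).** *For $Z$ in the chain, let $E=\{v(Z)\ge-c_0\}$. Then $\mathbb P(E)\lesssim\delta$, and $\|W(Z)\mathbf 1_E\|_{kL}\lesssim1$ for each fixed $k\ge1$.*

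Since $\delta^{-1/L}\le e$, Hölder's inequality now gives, for any random variable $a\ge0$,

$$\mathbb E[a\,W(Z)^k;E]\lesssim\|a\|_{2L}\,\delta. \tag{3}$$

**Lemma 6 (Thin Shell).** *Let $Z=S_m$, with summands $Y_i$, and let $|t|\le\eta$. Let $a,a_i\in[0,\eta]$ be functions of the summands, such that $a_i$ does not involve $Y_i$ and $|a-a_i|\lesssim L\theta|Y_i|^2$. Then*

$$\mathbb E\big[W(Z)^k;|v(Z)-t|\le a\big]\lesssim(\|a\|_{2L}+\beta L)\,\delta.$$

**Lemma 7 (Relative Error).** *For $|t|\le\eta$,*

$$|\mathbb P(v(S)>t)-T(t)|\lesssim\beta L\delta,\qquad\mathbb P\big(|v(S)-t|\le4\theta|\hat q-q|\big)\lesssim\beta L\delta.$$

The two theorems place no restriction on $\beta$.

**Theorem 8 (Gaussian Quantile).** *For all $n\ge1$ and $0<\delta\le1/2$,*

$$\left|R^*-\frac{r_\delta(\Sigma)}{\sqrt n}\right|\lesssim\frac{D\log(4/\delta)}n.$$

*Proof.* Let $q_S$ be the $(1-\delta)$-quantile of $|S|^2$. By (2), it suffices to show $|q_S-q|\lesssim bL(\rho+bL)$. A shift of $\beta L$ in $v$ is a shift of $bL\rho$ in $|S|^2$. There are three cases.

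*Small $\beta L$.* Put $t=A\beta L$. Choose the constant $A$ large, and then $c_2\le c_1$ so small that $\beta L\le c_2$ implies $t\le\eta$. For such $\beta$, Lemmas 1(2) and 7 give

$$\mathbb P(v(S)>t)\le\delta(e^{-ct}+C\beta L)\le\delta,\qquad\mathbb P(v(S)>-t)\ge\delta(e^{ct}-C\beta L)>\delta.$$

*The range $c_2/L<\beta\le c_3$.* Put $t=A'\beta L$. Choose $A'$ large in terms of $c_2$, and then $c_3$ small, so that in particular $t\le c_0L$. Lemma 4 with $R=2$ and Lemma 1(3) give

$$\mathbb P(v(S)>t)\le2\,\mathbb E\operatorname{sig}(N_0(v(S)-t))\le2e^{C\beta L}\big(C\delta e^{-ct}+e^{-2L}\big)\le\delta.$$

For the other direction, use the pointwise inequality

$$\mathbf 1\{v>-2t\}\ge\operatorname{sig}(2N_0(v+t))-2e^{-N_0t}\operatorname{sig}(N_0(v+t)).$$

Apply Lemma 4 to both terms. Since $T(-t)\ge\delta e^{ct}$,

$$\mathbb P(v(S)>-2t)\ge T(-t)\big(\tfrac12e^{-C\beta L}-Ce^{C\beta L-N_0t}\big)-e^{-2L}>\delta.$$

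*The range $\beta>c_3$.* Now $L/\theta\lesssim bL\rho$. By Lemma 3 and Markov's inequality, $\big||S|^2-q\big|\lesssim bL(\rho+bL)$ outside an event of probability at most $e^{-L}=\delta/4$. This locates $q_S$ as required. ■

It remains to replace $\Sigma$ by $\hat\Sigma$. A probability union alone would cost a logarithmic factor in $n$, which the second part of Lemma 7 avoids.

**Theorem 9 (Oracle-Tight EBB).** *There are absolute constants $K,K'$ such that, for every distribution as above, all $n\ge1$ and all $0<\delta\le1/2$, the radius (1) satisfies*

$$\mathbb P(|\hat\mu-\mu|>\hat R)\le\delta\qquad\text{and}\qquad\|\hat R-R^*\|_L\le\frac{K'D\log(4/\delta)}n.$$

*In particular, $|\hat R-R^*|\le eK'DL/n$ holds both in expectation and with probability at least $1-\delta/4$.*

*Proof.* Lemma 3 and (2) give $\|\hat r-r\|_L\lesssim bL$. Together with Theorem 8, this proves the second claim for any fixed $K$.

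For validity, first suppose $\beta L\le c_4$, with $c_4\le c_1$ chosen below. Let $t=A\beta L\le\eta$ and $r_+=\sqrt{q+t/\theta}$. By Lemma 1(1), $r_+\le2r$ and $r_+-r\lesssim AbL$. If $|S|>\hat r+(r_+-r)$, then either $v(S)>t$, or

$$0\le t-v(S)=\theta(r_+^2-|S|^2)\le2\theta r_+(r-\hat r)\le4\theta|\hat q-q|.$$

By Lemma 7, these two events have total probability at most $\delta(e^{-ct}+C\beta L)$, where $C$ does not depend on $A$. This is at most $\delta$ if we choose $A$ large and then $c_4$ small.

Now suppose $\beta L>c_4$. Lemma 1 gives

$$r_{\delta/2}(\Sigma)-r\lesssim\frac1{\theta\rho}=\frac b\beta\lesssim bL.$$

Theorem 8 at level $\delta/2$ therefore gives $\mathbb P(|S|>r+CbL)\le\delta/2$. Markov's inequality gives $\mathbb P(r>\hat r+CbL)\le\delta/4$. A probability union finishes this case, and we take the larger of the two values of $K$. ■

### 4.2 Numerical Implementation

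The nonzero eigenvalues $\hat\lambda_j$ of $\hat\Sigma$ are those of the $n\times n$ matrix with entries $\langle X_i-\hat\mu,X_j-\hat\mu\rangle/n$. The number $r_\delta(\hat\Sigma)^2$ is a quantile of $\sum_j\hat\lambda_jg_j^2$, with $g_j$ independent standard normals. It can be computed by one-dimensional Fourier inversion [13], so only inner products of the data are needed.

Certified numerical use of (1) also requires a value for $K$. Corollary 12 describes what happens when the second term is omitted.

## 5 Comparison to existing bounds

We compare (1) with bounds based on the sample variance, and then with all valid bounds.

First, Székely and Bakirov [25] proved that $\mathbb P(\sum_j\lambda_jg_j^2>x)\le\mathbb P(g_1^2>x)$ whenever $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $x\ge1.54$. Theorem 9 therefore has a closed-form consequence. Let $\Phi$ be the standard normal distribution function and $\hat\sigma^2=\operatorname{tr}\hat\Sigma$.

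**Corollary 10 (Variance-Only EBB).** *For $\delta\le0.2$, in every Hilbert space,*

$$\mathbb P\left(|\hat\mu-\mu|>\Phi^{-1}(1-\delta/2)\frac{\hat\sigma}{\sqrt n}+\frac{KD\log(4/\delta)}n\right)\le\delta.$$

The two-sided Bennett and Pinelis bounds with known variance have leading term $\sigma\sqrt{2\log(2/\delta)/n}$. The EBB of [17] matches this term asymptotically. At $\delta=0.05$, the limits of $\sqrt n\times\text{radius}/\sigma$ are as follows.

| Bound | Limit |
|---|---|
| Bennett or Pinelis with known variance; the EBB of [17] | 2.72 |
| Corollary 10 | 1.96 |
| Theorem 9, and the oracle | at most 1.96; tends to 1 as $\lVert\Sigma\rVert_{\rm HS}/\sigma^2\to0$ |

Second, no valid rule can improve the order of the distance to the oracle.

**Proposition 11 (Lower Bound).** *Let $R(X_1,\dots,X_n)$ be a radius that is valid at level $\delta$ for all distributions of diameter at most $D$ in a nonzero Hilbert space. For some such distribution, almost surely,*

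$$R-R^*\ge\frac D2\min\left\{1,\frac{\log(1/\delta)}n\right\}.$$

*Proof.* Let $X$ equal a fixed vector of norm $D$ with probability $p$, and $0$ otherwise. If $(1-p)^n>\delta$, validity forces $R(0,\dots,0)\ge Dp$. Hence $R(0,\dots,0)\ge D(1-\delta^{1/n})$. Now take $X=0$, for which $R^*=0$. ■

## 6 Application: Bootstrap and Kernel Methods

### 6.1 The multiplier bootstrap

The first term of (1) is the conditional quantile of $|n^{-1}\sum_ig_i(X_i-\hat\mu)|$, which is the usual Gaussian multiplier bootstrap radius. Our lemmas bound its relative coverage error.

**Corollary 12 (Bootstrap Accuracy).** *Let $\sigma>0$ and $\varepsilon=L^{3/2}D\sigma/(\sqrt n\,\|\Sigma\|_{\rm HS})$. If $\varepsilon\le c_1$, then*

$$\left|\mathbb P\left(|\hat\mu-\mu|>r_\delta(\hat\Sigma)/\sqrt n\right)-\delta\right|\lesssim\varepsilon\delta.$$

*Proof.* Since $s\ge\kappa\rho$, we have $\beta L\le\varepsilon$. The events $|S|>\hat r$ and $|S|>r$ can differ only when $|v(S)|\le\theta|\hat q-q|$. Apply Lemma 7 with $t=0$. ■

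For example, for identity covariance in $\mathbb R^d$ and $D\lesssim\sqrt d$, the relative error is $O(L^{3/2}\sqrt{d/n})$.

### 6.2 Maximum mean discrepancy

Let $\phi$ be the feature map of a kernel with values in $[0,1]$ and a separable feature space. Given independent i.i.d. samples $U_i$ and $U_i'$, put $X_i=\phi(U_i)-\phi(U_i')$. We may take $D=2\sqrt2$, and $|\mu|$ is the maximum mean discrepancy between the two distributions [12].

By Theorem 9, $|\hat\mu|\pm\hat R$ is a valid confidence interval for this discrepancy at every $n$. When the distributions are equal, $\hat R$ is within $O(L/n)$ of the exact critical value of $|\hat\mu|$. The constants do not depend on the kernel or its bandwidth.

## 7 Conclusion

For bounded i.i.d. vectors, an EBB can match the true error quantile up to order $D\log(4/\delta)/n$ in any dimension, and no smaller order is possible. The best value of the absolute constant remains open.

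## A Proofs

We use five published facts. Throughout, $p\ge2$.

* **(F1)** For independent centred $Z_i$ in a separable Banach space with $|Z_i|\le a$, we have $\big\||\sum Z_i|\big\|_p\lesssim\mathbb E|\sum Z_i|+\tau\sqrt p+ap$. Here $\tau^2$ is the supremum of $\sum\mathbb Ef(Z_i)^2$ over the dual unit ball. This is the moment form of Talagrand's inequality [10].
* **(F2)** For real martingale differences $d_i$, we have $\|\sum d_i\|_p\lesssim\sqrt p\,\|(\sum\mathbb E_{i-1}d_i^2)^{1/2}\|_p+p\,\|\max|d_i|\|_p$ [21].
* **(F3)** For real numbers $d_j$, we have $\|\sum d_j(g_j^2-1)\|_p\lesssim\sqrt p\,|d|_{\ell^2}+p\,|d|_{\ell^\infty}$ [15].
* **(F4)** The function $x\mapsto\Phi^{-1}(\mathbb P(|G|\le x))$ is concave [8].
* **(F5)** A nonzero polynomial $f$ of degree at most two in Gaussian variables satisfies $\mathbb P(|f|\le t\|f\|_2)\lesssim\sqrt t$ [6].

### A.1 Proofs of the Preliminary Lemmas

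Let $\lambda_j$ be the eigenvalues of $\Sigma$, with $\lambda_1=\lambda$. Write $Q=|G|^2=\sum\lambda_jg_j^2$ and $\Gamma=\langle G,\Sigma G\rangle=\sum\lambda_j^2g_j^2$.

*Proof of Lemma 1.* Define $y(z)$ by $\mathbb P(Q\le y(z))=\Phi(z)$. By (F4), $y$ is convex. With $\ell=3+z$, we claim that

$$y'(z)\asymp\kappa+\lambda\ell\qquad(z\ge-1). \tag{4}$$

By (F3), $|y(z)-1|\lesssim\kappa\ell+\lambda\ell^2$. Comparing $y(z+\ell)$ with $y(z)$ gives the upper bound.

By (F5), $y(-1)-y(-2)\gtrsim\kappa$, so $y'\gtrsim\kappa$ on $[-1,\infty)$. Chebyshev's inequality gives $y(0)\le1+2\kappa$ and $\mathbb P(Q-\lambda g_1^2\ge1-3\kappa)\ge1/2$. Intersecting the latter event with $|g_1|\ge z/2$ shows that $y(z)\ge1-3\kappa+\lambda z^2/4$ for $z>0$. Thus $y'(z)\ge\lambda z/4-5\kappa$ for $z\ge1$. Since also $y'\gtrsim\kappa\ge\lambda$, this proves (4).

Let $z_*=\Phi^{-1}(1-\delta)$, so that $q=y(z_*)$ and $3+z_*\asymp\sqrt L$. We obtain $|q-1|\lesssim L/\theta\le\rho^2$. Also $q\ge\lambda z_*^2$, and $q\gtrsim1$ by (F5). Hence $r\asymp\rho$. By (4), $q-y(z_*/2-1)\ge c_0L/\theta$ for some $c_0\in(0,1]$. Therefore

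$$\mathbb P(Q\le q-c_0L/\theta)\ge\Phi(-1)>1/7, \tag{5}$$

which completes part 1.

By (4), the hazard rate of $Q$ at $y(z)$ is $\asymp\ell/(\kappa+\lambda\ell)$ for $z\ge-1$. It is $\gtrsim\theta$ for $z\ge z_*/2-1$, which proves part 2. It is $\lesssim\theta$ for $-1\le z\le z_*$, and the tail probability exceeds $1/2$ below $y(-1)$. So $T(t-a)\le2e^{Ca}T(t)$ for $t\le0\le a$.

The expectation in part 3 equals $\mathbb ET(t+\Lambda/N_0)$, where $\Lambda$ is standard logistic. The bounds just obtained give part 3 once $N_0$ is large enough that $\mathbb Ee^{C|\Lambda|/N_0}<\infty$.

Finally, $(1-2a+4a^2)(1+2a)=1+8a^3$. Hence for $\tau>0$,

$$\mathbb Ee^{\tau Q-2\tau^2\Gamma}\;\mathbb Ee^{-\tau Q}=\prod_j(1+8\tau^3\lambda_j^3)^{-1/2}\le1.$$

Take $\tau=N\theta$ and bound the second factor below by (5). This is part 4. ■

*Proof of Lemma 2.* By continuity, assume that $A,A'$ are positive definite matrices of the same size. Interpolate linearly between their ordered eigenvalues, and let $d$ be the difference of the two eigenvalue vectors. The Hoffman–Wielandt and Weyl inequalities give

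$$\Big|\sum d_j\Big|+\omega\le[A-A'],\qquad\text{where }\omega=\sqrt L\,|d|_{\ell^2}+L|d|_{\ell^\infty}.$$

Along the path, the squared quantile has derivative $\sum d_j+\mathbb E[J\mid Q=q]$, where $J=\sum d_j(g_j^2-1)$. This conditional expectation is unchanged by rescaling $Q$. So we may take the current trace to be one and use our standing notation. It suffices to bound the conditional expectation by $C\omega$.

Let $\partial$ denote differentiation along the vector field $(\lambda_jg_j)_j$, and let $p_Q$ be the density of $Q$. Since $\partial Q=2\Gamma$, the divergence theorem gives

$$p_Q(q)\,\mathbb E[2\Gamma f\mid Q=q]=\mathbb E[(Q-1)f-\partial f;\,Q>q].$$

Take $f=J/(2\Gamma)$. We have $0\le\partial\Gamma\le2\lambda\Gamma$ and $|\partial J|\le2U\sqrt\Gamma$, where $U^2=\sum d_j^2g_j^2$. Thus

$$p_Q(q)\,\big|\mathbb E[J\mid Q=q]\big|\le\mathbb E\left[\frac{|J|(|Q-1|+\lambda)}\Gamma+\frac U{\sqrt\Gamma};\,Q>q\right].$$

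By (F3), the $L^{3L}$ norms of $J$, $Q-1$ and $U$ are $\lesssim\omega$, $s\sqrt L$ and $\omega/\sqrt L$ respectively. Lemma 1(4) gives, for every $N>0$,

$$\mathbb P\big(Q>q,\ \Gamma\le c_0s^2/(4N)\big)\le7e^{-c_0NL/2}.$$

So $\|\mathbf 1\{Q>q\}/\Gamma\|_{3L}\lesssim s^{-2}$. By Hölder's inequality, the expectation above is $\lesssim\delta\theta\omega$. Lemma 1(2) gives $p_Q(q)\gtrsim\delta\theta$, which finishes the proof. ■

*Proof of Lemma 3.* Let $Z$ be any sum of independent centred vectors of norm at most $b$, with total covariance $\Sigma$. By (F1),

$$\big\||Z|\big\|_p\lesssim1+\sqrt{\lambda p}+bp,\qquad\big\||\Sigma^{1/2}Z|\big\|_p\lesssim\kappa+\lambda\sqrt p+\sqrt\lambda\,bp. \tag{6}$$

We have $\hat\Sigma=\sum Y_i\otimes Y_i-S\otimes S/n$ and $|S|\le nb$. Lemma 2 therefore gives $|\hat q-q|\lesssim V+bL|S|$.

Apply (F1) to $\sum Y_i\otimes Y_i-\Sigma$, using $\sum\mathbb E|Y_i|^4\le b^2$. Its trace and Hilbert–Schmidt norm are $\lesssim b\sqrt L+b^2L$ in $L^{2L}$. For the operator norm, the mean is at most $b$, and

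$$\tau^2\le\sup_{|e|=|f|=1}\sum_i\mathbb E\langle e,Y_i\rangle^2\langle f,Y_i\rangle^2\le b^2\lambda.$$

So the operator norm is $\lesssim b\rho+b^2L$ in $L^{2L}$. With (6), this proves the bounds for $V$ and $\hat q-q$.

Lastly, $|S|^2-1$ is the sum of the martingale differences $2\langle Y_i,Z_{i-1}\rangle+|Y_i|^2-1/n$, where $Z_i=Y_1+\dots+Y_i$. These are bounded by $2b\max|Z_i|+b^2$. Their conditional variances sum to at most $8\max|\Sigma^{1/2}Z_i|^2+2b^2$. Apply (F2), Doob's inequality, (6) and Lemma 1(1). ■

### A.2 Proofs of the Replacement Lemmas

From now on $\beta\le1$, which implies $bL\le\rho$. We record three estimates.

*Size.* By (6), every $Z$ in the chain satisfies $\|w(Z)\|_p\lesssim p/L$ for $p\ge L$. Markov's and the Cauchy–Schwarz inequalities give

$$\mathbb E[w(Z)^3;w(Z)>CR]\lesssim e^{-RL}\qquad(R\ge1). \tag{7}$$

*Stability.* Moving $x$ by at most $4b$ changes each $u_j$ by $O(\beta(1+|x|/\rho))$, and changes $\sqrt{u_1}$ by at most $4\beta$. Hence $w$ and $\nu$ change by bounded factors. On the strip $|v|\le c_0$ we have $|x|\lesssim\rho$, so there each $u_j$ changes by $O(\beta)$.

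*Increments.* Let $\beta_m=\beta\sqrt{n/m}$. Let $Y$ be centred, with covariance $\Sigma/m$ and $|Y|\le2b\sqrt{n/m}$. For fixed $x$, put

$$\zeta=\theta|Y|^2,\qquad\Delta=\zeta+\theta\sum_{j=0}^4|\langle x,M^jY\rangle|.$$

Since $\theta^2\mathbb E\langle x,M^jY\rangle^2\le u_1(x)/m$, we have

$$\Delta\lesssim\beta_mw(x),\qquad\mathbb E\Delta^2\lesssim\frac{Lw(x)^2}m,\qquad\mathbb E\zeta^2\lesssim\frac{\beta_m^2}m. \tag{8}$$

A step of the chain replaces $x+Y$ by $x+Y'$, where $Y,Y'$ are both of this kind and are independent of $x$. Conditionally on $x$, the Taylor terms of order at most two have equal expectations.

Along $x+tY$, $0\le t\le1$, the first and second derivatives of each $u_j$ are at most $2\Delta$ and $2\zeta$ in absolute value, and the third vanishes. The Taylor remainder of $\varphi$ is therefore $\lesssim(\Delta^3+\zeta\Delta)\varphi^*(x)$. Here $\varphi^*(x)$ bounds the second and third partial derivatives within distance $2b$ of $x$. By (8),

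$$|\mathbb E\varphi(x+Y)-\mathbb E\varphi(x+Y')|\lesssim\frac{\beta_mL}m\,\mathbb E[w(x)^3\varphi^*(x)]. \tag{9}$$

The factors $\beta_m/m$ sum to $O(\beta)$ over the whole chain.

*Proof of Lemma 4.* If $w(x)\le CR$, stability and $NR\beta\le1$ show that $\varphi$ varies by a bounded factor within distance $2b$ of $x$. Otherwise we use $\varphi^*\lesssim N^3$ and (7). The right side of (9) is thus

$$\lesssim\frac{N^3R^3\beta_mL}m\Big(\min\{\mathbb E\varphi(x+Y),\mathbb E\varphi(x+Y')\}+e^{-RL}\Big).$$

Each step therefore changes $\log(\mathbb E\varphi+e^{-RL})$ by $O(N^3R^3\beta_mL/m)$. Sum over the steps and let $m\to\infty$. ■

*Proof of Lemma 5.* Lemma 4 with $\varphi=\operatorname{sig}(N_0v)$ and $R=1$, together with Lemma 1(3), gives $\mathbb P(E)\lesssim\delta$. The moments of $w$ are bounded above, so it remains to treat $\nu$.

For $1\le N\le\beta^{-1/9}$, take $\varphi=\operatorname{sig}(Nv)e^{-2N^2u_1}$. Apply Lemma 4 with $(N^2,N)$ in place of $(N,R)$. With Lemma 1(4), this gives $\mathbb E\varphi(Z)\le e^{CL-c_0NL}$.

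On $E\cap\{\nu\ge8N/c_0\}$ we have $v\ge-c_0L/2$ and $u_1\le c_0L/(8N)$, so $\varphi\ge\frac12e^{-3c_0NL/4}$. Hence

$$\mathbb P(E,\ \nu\ge8N/c_0)\le e^{CL-c_0NL/4}.$$

Always $\nu\le L/\beta\le\beta^{-2}$. For $t\le\beta^{-2}$, take $N=c_0t^{1/18}/8$, enlarging $C$ to cover $N<1$. We obtain

$$\mathbb P(E,\ \nu>t)\le\exp\big(L(C-ct^{1/18})\big)\qquad\text{for all }t\ge1.$$

Summing over dyadic values of $t$ gives $\|\nu\mathbf 1_E\|_{kL}\lesssim1$. ■

### A.3 Remaining Proofs

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-3\eta,3\eta]$ and zero outside $[-4\eta,4\eta]$. For small $c_1$, every point within $4b$ of the support of $\chi(v)$ lies in the strip $|v|\le c_0$. All error terms below vanish off this strip. By stability, $W$ may be evaluated at any nearby point. The exponent $k$ may increase from line to line.

A *weight* is a fixed polynomial in $1/L$, $(u_0-\theta)/L$, $\nu$ and the $u_j/L$ with $j\ge1$. On the strip, $|u_0-\theta|\lesssim L$ by Lemma 1(1). So a weight and its partial derivatives of any fixed order are $\lesssim W^k$ there. Put $\gamma=\nu/(2L)$, and note that

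$$2u_1\gamma=1-\beta\nu/L. \tag{10}$$

Let $Z=S_m$, now with summands $Y_1,\dots,Y_m$. Write

$$x_i=Z-Y_i,\qquad e_i=\theta\langle x_i,Y_i\rangle,\qquad z_i=\theta(|Y_i|^2-1/m).$$

Let $\Delta_i,\zeta_i$ be the increments in (8) for $(x_i,Y_i)$. Then $|e_i|\le\Delta_i$ and $\mathbb Ez_i^2\le\mathbb E\zeta_i^2$.

We have $u_0(Z)-\theta=\sum_i(e_i+z_i)$, and each term has mean zero given the other summands. So whenever $\Psi,\Psi_i$ are bounded and $\Psi_i$ does not involve $Y_i$,

$$\mathbb E[(u_0(Z)-\theta)\Psi]=\sum_i\mathbb E[(e_i+z_i)(\Psi-\Psi_i)]. \tag{11}$$

*Proof of Lemma 6.* We may take $k$ to be an integer. The weight $B=(1+u_1/L+\nu)^k$ satisfies $W^k\lesssim B$ on the strip. Put $P=\chi(v)B\gamma\ge0$ and $h(y,A)=\max(-A,\min(y,A))$.

Let $A=a+C_1\beta$ and $A_i=a_i+C_1\beta$, with $C_1$ a large absolute constant. Note that $|a-a_i|\lesssim L\theta b^2\le\beta$. In (11), take

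$$\Psi=h(v(Z)-t,A)P(Z),\qquad\Psi_i=h(v(x_i)-t,A_i)P(x_i).$$

The function $h$ is 1-Lipschitz in each argument, and $v(Z)=v(x_i)+2e_i+\zeta_i$. Hence

$$\Psi-\Psi_i=J_iP(x_i)+O\big((A_i\Delta_i+L\zeta_i)W^k/L\big),$$

where $J_i=h(v(x_i)-t+2e_i,A_i)-h(v(x_i)-t,A_i)$.

Integrate over $Y_i$ using (8). The left side of (11), the remainders, and the terms containing $z_i$ contribute in total at most

$$C\,\mathbb E\big[(a+\beta\sqrt L)W(Z)^k;E\big]\lesssim(\|a\|_{2L}+\beta L)\delta,$$

by (3). The same bound therefore holds for $\sum_i\mathbb E[e_iJ_iP(x_i)]$.

Monotonicity of $h$ gives $e_iJ_i\ge0$. Let $E_i=\{|v(x_i)-t|\le a_i+C_1\beta/2\}$. This event does not involve $Y_i$, and by stability it contains $\{|v(Z)-t|\le a\}$. On $E_i$ we have $J_i=2e_i$ and $\chi(v(x_i))=1$. The conditional mean of $e_i^2$ is $u_1(x_i)/m$, so (10) gives

$$\sum_i\mathbb E[e_iJ_iP(x_i)]\ge\frac1m\sum_i\mathbb E\big[(1-\beta\nu(x_i)/L)B(x_i);E_i\big].$$

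The part containing $\beta\nu/L$ is $O(\beta\delta)$ by (3), and $B(x_i)\asymp B(Z)$. The lemma follows. ■

*Proof of Lemma 7.* Define $\mathcal D=2\sum_{j=0}^3u_{j+1}\partial_j$. Put $H_0(v)=\mathbf 1\{v>t\}$ and $B_0=1$. For $l=1,2,3$, put

$$H_l(v)=\frac{(v-t)_+^l}{l!}\chi(v),\qquad B_l=(u_0-\theta)B_{l-1}\gamma-\mathcal D(B_{l-1}\gamma).$$

Each $B_l$ is a weight depending only on $u_0,\dots,u_{l+1}$. We set $H_1'(t)=0$.

*Step 1: integration by parts.* We claim that, for $l=1,2,3$ and $Z=S_m$,

$$\mathbb E[H_l'(v)B_{l-1}]=\mathbb E[H_l(v)B_l]+O(\beta L\delta), \tag{12}$$

where all functions are evaluated at $Z$.

Let $\psi=H_l(v)B_{l-1}\gamma$. Its gradient is $O(W^k/L)$. Within distance $b$ of $x_i$, the gradient varies by $O((\beta+I_i)W^k/L)$. Here $I_i=\mathbf 1\{|v(x_i)-t|\le C\beta\}$ accounts for the jump of $H_1'$. Thus

$$\psi(Z)-\psi(x_i)=2\theta\sum_j\partial_j\psi(x_i)\langle x_i,M^jY_i\rangle+O\Big(\big(\zeta_i+(\beta+I_i)\Delta_i\big)\frac{W^k}L\Big).$$

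Insert this into (11). Given $x_i$, the mean of $e_i\,\theta\langle x_i,M^jY_i\rangle$ is $u_{j+1}(x_i)/m$. So the main term is $m^{-1}\sum_i\mathbb E\,\mathcal D\psi(x_i)$.

By (8), the other terms total $O\big(m^{-1}\sum_i\mathbb E[(\beta+I_i)W^k;E]\big)$. Replacing $\mathcal D\psi(x_i)$ by $\mathcal D\psi(Z)$ has a cost of the same order. By (3), and Lemma 6 with constant $a=O(\beta)$, this cost is $O(\beta L\delta)$. Therefore

$$\mathbb E[(u_0-\theta)\psi-\mathcal D\psi]=O(\beta L\delta).$$

Now $\mathcal D\psi=2u_1\gamma H_l'B_{l-1}+H_l\mathcal D(B_{l-1}\gamma)$. Equations (10) and (3) give (12).

*Step 2: replacement.* The functions $f_l=H_l-H_{l+1}'$, for $l=0,1,2$, are smooth. Outside $[3\eta,4\eta]$, $f_0$ is locally constant and $f_1,f_2$ vanish. Three applications of (12) give, uniformly in $m$,

$$\mathbb P(v(S_m)>t)=\mathbb EF(S_m)+O(\beta L\delta),\qquad F=f_0+f_1B_1+f_2B_2+H_3B_3.$$

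The function $F$ has locally Lipschitz second derivatives. Its derivatives of orders two and three are $O(W^k)$, and they vanish for $|v|>4\eta$. By (9) and (3), each step of the chain changes $\mathbb EF$ by $O(\beta_mL\delta/m)$. Hence

$$|\mathbb P(v(S)>t)-\mathbb P(v(S_m)>t)|\lesssim\beta L\delta.$$

Since $|G|$ has no atoms, letting $m\to\infty$ proves the first claim.

*Step 3: the estimated quantile.* By Lemma 3, both $\|\theta V\|_{2L}$ and $\|\theta(\hat q-q)\|_{2L}$ are $\lesssim\beta L$. For small $c_1$,

$$\mathbb P(4\theta|\hat q-q|>\eta)\le(C\beta L)^{2L}\lesssim\beta L\delta.$$

Outside this event, $|v(S)-t|\le4\theta|\hat q-q|$ puts $S$ in the strip, so $|S|\lesssim\rho$. Lemma 3 then gives $|v(S)-t|\le a$, where $a=\min\{\eta,C(\theta V+\beta L)\}$.

Define $a_i$ by omitting $Y_i\otimes Y_i$ from $V$. Since $[\cdot]$ is a norm and $[Y_i\otimes Y_i]\le3L|Y_i|^2$, we have $|a-a_i|\lesssim L\theta|Y_i|^2$. Lemma 6 proves the second claim. ■
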